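# Uniqueness of Markov embeddings under Grey's condition at non-resonant sampling intervals

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider conservative Feller processes on the half-line that have no negative jumps and satisfy a first passage form of Grey's condition. We prove that the transition kernel at one non-resonant time $\Delta$ determines the process among all Feller processes on the half-line, including those with jumps in both directions. The resonant values of $\Delta$ always form a Lebesgue null set. There are none for subcritical continuous-state branching processes with constant immigration rate under Grey's condition, and none for a class of mean-reverting nonlinear stable Cox-Ingersoll-Ross models. For the latter, over a compact Lipschitz class, we obtain a strongly consistent estimator of the drift function, the volatility function and the stability index from low frequency observations.

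## 1 Introduction

The interest rate model of Cox et al. (1985) is a positive diffusion with linear drift and square-root volatility. Its counterpart driven by a spectrally positive $\alpha$-stable process $\{Z_t\}$ is the *stable Cox-Ingersoll-Ross model* (SCIR-model)
$$dX_t=(a-bX_t)dt+\sigma X_{t-}^{1/\alpha}dZ_t.\tag{1.1}$$
This is a *continuous-state branching process with immigration* (CBI-process) in the sense of Kawazu and Watanabe (1971). Li and Ma (2015) estimated $(a,b)$ from observations $\{X_{k\Delta}\}$ with $\Delta$ fixed. Their estimators come from a linear regression of $X_{k\Delta}$ on $X_{(k-1)\Delta}$, which is available because the drift is linear. When the form of the coefficients is not known, one is led to the *nonlinear SCIR-model*
$$dX_t=\beta(X_t)dt+\kappa(X_{t-})^{1/\alpha}dZ_t,\tag{1.2}$$
or to a general positive Markov process without negative jumps.

Low frequency observations of a process with semigroup $(P_t)_{t\ge0}$ reveal at most the kernel $P_\Delta$. The first question is therefore whether, for a second Markov semigroup $(Q_t)_{t\ge0}$,
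$$Q_\Delta=P_\Delta\quad\Longrightarrow\quad Q_t=P_t\ \text{ for all }t\ge0.\tag{1.3}$$

This is the uniqueness part of the *embedding problem*, and its failure is called *aliasing*. It can fail for Markov chains with three states (Speakman, 1967) and for multivariate Gaussian models (Phillips, 1973; Hansen and Sargent, 1983). Within the class of reversible processes it follows from the spectral theorem; see Hansen and Scheinkman (1995). Reversibility also underlies the low frequency theory of diffusions in Gobet et al. (2004) and Nickl (2024). For Lévy processes one can take the logarithm of a characteristic function, as in Neumann and Reiß (2009). Neither device applies to (1.2), which is not reversible and has no explicit transform. Koskela et al. (2019) proved posterior consistency for jump diffusions with identifiability as a hypothesis. The work of Bayraktar and Clément (2023) on (1.1) uses high frequency observations.

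In this paper we prove (1.3) for a large class of irreversible processes. Let $(P_t)$ be a Feller semigroup on $[0,\infty)$ whose process has no negative jumps, and let $\tau_y$ be the first passage time below $y$. We assume that, for some $\theta>0$,
$$\inf_{0<y<x}\frac{\mathbf P_x(\tau_y\le t)}{\mathbf E_x(e^{-\theta\tau_y})}>0,\qquad x,t>0.\tag{1.4}$$
If zero is accessible, this says that zero can be reached from any point in an arbitrarily short time. For a branching process that is the condition of Grey (1974), from which Li and Ma (2015) derived exponential ergodicity. The form (1.4) also allows an inaccessible boundary, as in (1.1).

Let
$$\Lambda=\Big\{\omega\in\mathbb R:\ \lim_{x\to\infty}\frac{|\mathbf E_x(e^{-(q+i\omega)\tau_1})|}{\mathbf E_x(e^{-q\tau_1})}>0\ \text{ for some }q>0\Big\}.\tag{1.5}$$
We call $\Delta$ *resonant* if $\Lambda\ne\mathbb R$ and $\Lambda$ contains a nonzero integer multiple of $2\pi/\Delta$. Roughly, the passage times from high levels then spread out while staying close to a lattice that contains $\Delta\mathbb Z$. The resonant values form a Lebesgue null set.

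Our main result, Theorem 4.4, states that under (1.4) the implication (1.3) holds for every non-resonant $\Delta$ and every Feller semigroup $(Q_t)$. No recurrence, moments, densities or smooth coefficients are required. The second process may jump in both directions, and its generator need not have a prescribed form. In particular, at no sampling interval can the subcritical CIR-model or SCIR-model be imitated by a different Feller process on the half-line. Whether (1.3) can fail under (1.4) at a resonant $\Delta$ is left open.

The hard case is $\Lambda=\mathbb R$, and it includes all the mean-reverting models just mentioned. A process of this kind returns from a high level almost deterministically, so it remembers its phase relative to the sampling grid. This memory can produce aliasing. Indeed, let $g$ be smooth, strictly positive and 1-periodic with $\int_0^1g(s)^{-1}ds=1$. Then all the flows
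$$dX_t=-X_t\,g(\log X_t)dt\tag{1.6}$$
have the same time-one map $x\mapsto x/e$. We show that any $(Q_t)$ with $Q_\Delta=P_\Delta$ acts on the entrance laws from infinity by a periodic change of clock of this kind, together with a weight. Condition (1.4) provides an entire family of eigenmeasures. Comparing zeros and poles then shows that the clock change and the weight are both trivial.

We use several known ideas. The kernels $W_q$ below are versions of the scale functions of Noba (2020), whose resolvent identity and analyticity were established by Noba and Yamato (2023). The decomposition of entrance laws into extreme ones is classical; see Dynkin (1978). Proposition 3.1 is in the spirit of Choquet and Deny (1960). Lemma 4.1 adapts a standard argument on groups acting on the circle; see Ghys (2001).

Finally, we apply the result to (1.2). Let $\vartheta=(\alpha,\beta,\kappa)$ range over the compact class $\Theta_M$ of Lipschitz, mean-reverting models defined in Section 5. Let $f_j(x)=e^{-jx}$, and let $\hat\vartheta_n$ minimize the conditional sum of squares
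$$\Gamma_n(\vartheta)=\frac1n\sum_{j=1}^\infty2^{-j}\sum_{k=1}^n\big[f_j(X_{k\Delta})-P^\vartheta_\Delta f_j(X_{(k-1)\Delta})\big]^2.\tag{1.7}$$
We prove that $\hat\vartheta_n$ is strongly consistent for every fixed $\Delta>0$. We do not obtain a rate of convergence.

Section 2 constructs the eigenmeasures and shows that they determine the semigroup. Section 3 describes the entrance laws from infinity. The main theorem is proved in Section 4, and Section 5 treats the examples and the estimator.

**Notation.** Let $\mathbb R_+=[0,\infty)$, and let $C_c^+$ be the set of non-negative continuous functions on $\mathbb R_+$ with compact support. A *Feller semigroup* is a semigroup of probability kernels on $\mathbb R_+$ that is strongly continuous on $C_0(\mathbb R_+)$. We write $\mu f=\int f\,d\mu$, and $\|f\|$ for the supremum norm. Let $\mathscr E$ be the field of quotients of entire functions of exponential type. The letter $C$ denotes a finite constant that may change from line to line.

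## 2 Passage times and eigenmeasures

Let $(X_t,\mathbf P_x)$ be the càdlàg realization of a Feller semigroup $(P_t)$, and suppose that it has no negative jumps. Put
$$\tau_y=\inf\{t\ge0:X_t\le y\},\qquad e_q(x,y)=\mathbf E_x(e^{-q\tau_y}),\qquad x\ge y,\ \operatorname{Re}q>0.$$
Let $R_q$ be the resolvent, and $R_q^y$ the resolvent of the process killed at $\tau_y$. By the strong Markov property, $e_q(x,z)=e_q(x,y)e_q(y,z)$ for $x\ge y\ge z$, and
$$R_qf(x)=R_q^yf(x)+e_q(x,y)R_qf(y),\tag{2.1}$$
$$(r-q)R_q^y[e_r(\cdot,y)](x)=e_q(x,y)-e_r(x,y).\tag{2.2}$$
Throughout Sections 2–4 we assume the following.

**Condition 2.1** *There is $\theta>0$ such that, for all $x,t>0$ and some $C=C(x,t)$,*
$$0<e_\theta(x,y)\le C\,\mathbf P_x(\tau_y\le t),\qquad 0<y<x.$$

Taking $t=1$, we get
$$e_\theta(c,y)\le C(c)\,e^q\,e_q(c,y),\qquad 0<y<c,\ q>0.\tag{2.3}$$
Let $E=\mathbb R_+$ if $\mathbf P_1(\tau_0<\infty)>0$, and $E=(0,\infty)$ otherwise. A process started in $E$ stays there. For $x\in E$ define $h_q(x)=e_q(x,1)$ if $x\ge1$, and $h_q(x)=1/e_q(1,x)$ if $x<1$. Then $e_q(x,y)=h_q(x)/h_q(y)$.

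**Lemma 2.2** *For $q>0$ the function $h_q$ is continuous on $E$. There is an increasing family $\{\Pi_x:x\ge1\}$ of measures on $(0,\infty)$ such that*
$$h_q(x)=\mathbf P_x(\tau_1<\infty)\exp\Big\{-\int_0^\infty(1-e^{-qt})\Pi_x(dt)\Big\},\qquad\operatorname{Re}q>0.\tag{2.4}$$

*Proof.* As $z\downarrow y$, we have $\tau_z\uparrow\tau_y$ by quasi-left continuity. As $z\uparrow y>0$, the time $\tau_z$ decreases to $\tau=\inf\{t:X_t<y\}$. The event $\{\tau<\infty\}$ has positive probability. On it, $X_\tau=y$ and the path enters $[0,y)$ immediately after $\tau$. The strong Markov property gives $\mathbf P_y(\tau=0)=1$. This proves the continuity.

Under $\mathbf P_x(\cdot\,|\,\tau_1<\infty)$, the process $\{\tau_{x-u}:0\le u\le x-1\}$ is therefore increasing and stochastically continuous, and it has independent increments. Its increments are thus infinitely divisible. They have no drift, since zero belongs to their supports by Condition 2.1. □

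Let $\Pi$ be the increasing limit of $\Pi_x$ as $x\to\infty$. By (2.4), the set (1.5) is
$$\Lambda=\Big\{\omega:\int_0^\infty e^{-qt}(1-\cos\omega t)\Pi(dt)<\infty\ \text{ for some }q>0\Big\}.\tag{2.5}$$

**Proposition 2.3** *The set $\Lambda$ is an additive group, and the resonant values of $\Delta$ form a Lebesgue null set. If $\Lambda=\mathbb R$, then $\int t^2e^{-pt}\Pi(dt)<\infty$ for all large $p$.*

*Proof.* Since $1-\cos(u+v)\le2(1-\cos u)+2(1-\cos v)$, the Borel set $\Lambda$ is a group. By Steinhaus' theorem it is either null or equal to $\mathbb R$. Hence the resonant values form a null set.

If $\Lambda=\mathbb R$, then for some $q$ the integral in (2.5) is bounded on a bounded set $B$ of positive measure. Integrate it over $B$, and use $\int_B(1-\cos\omega t)d\omega\ge C^{-1}(1\wedge t^2)$. The last assertion follows for every $p>q$. □

Let $q>0$, and let $f$ be bounded and supported by $[0,c]$. By (2.1), the number $\nu_qf=R_qf(c)/h_q(c)$ does not change when $c$ is increased. This defines a Radon measure $\nu_q$ on $\mathbb R_+$. It is carried by $E$ and charges every $[0,\varepsilon]$. Put
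$$W_qf(x)=h_q(x)\nu_qf-R_qf(x),\qquad x\in E.\tag{2.6}$$
Then $W_qf(x)=0$ for $x\ge c$, and (2.1) gives
$$W_qf(x)=R_q^xf(c)/e_q(c,x),\qquad x<c.\tag{2.7}$$
Hence $W_q$ is a positive kernel with $W_q(x,\cdot)\le h_q(x)1_{(x,\infty)}\nu_q$. Moreover $R_q(x,\cdot)\le h_q(x)\nu_q$, with equality on $[0,x]$. It follows that
$$\nu_qf=\lim_{x\to\infty}R_qf(x)/h_q(x)\quad\text{for every Borel }f\ge0.\tag{2.8}$$

The next lemma is a form of the identities of Noba and Yamato (2023). We include a short proof in our setting.

**Lemma 2.4** *For $q,u>0$ we have $W_{q+u}=\sum_{n\ge0}u^nW_q^{n+1}$.*

*Proof.* Let $f\ge0$ be bounded and supported by $[0,c]$. Let $x<c$ and $r=q+u$. By (2.1) and (2.6),
$$W_qf=e_q(\cdot,x)W_qf(x)-R_q^xf\quad\text{on }[x,\infty).$$
Integrate this against $uR_r^x(c,\cdot)$. Using (2.2), (2.7) and the resolvent equation for $R^x$, we obtain
$$u\,e_r(c,x)W_rW_qf(x)=e_r(c,x)\big[W_rf(x)-W_qf(x)\big].$$
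Iteration gives $W_r=\sum_{n<N}u^nW_q^{n+1}+u^NW_rW_q^N$. In particular, $u^nW_q^{n+1}\le W_{q+u}$ for all $q,u>0$ and $n\ge0$. The remainder is therefore at most $u^NW_r^{N+1}\le2^{-N}W_{r+2u}$, which tends to zero when applied to $f$. □

**Proposition 2.5** *For $r>q>0$ we have $h_r(x)/h_q(x)\to0$ as $x\to\infty$. Moreover, $\nu_qP_t=e^{qt}\nu_q$ for $t\ge0$.*

*Proof.* Let $I=[y,z)$ with $y\ge1$. Stopping on entering $[y,z]$, we see that
$$\sup_xR_q1_I(x)\le\sup_{[y,z]}R_q1_I\le h_q(y)\nu_q(I).$$
Divide $[c,\infty)$ into such intervals, on each of which $h_q$ varies by a factor of at most two. This gives $R_q1_{[c,\infty)}(x)\le2\int_{[c,\infty)}h_q\,d\nu_q$. By the Feller property, the left side tends to $1/q$ as $x\to\infty$. Since $c\ge1$ is arbitrary, $\int_{(1,\infty)}h_q\,d\nu_q=\infty$.

On the other hand, (2.1) and (2.2) show that
$$R_q(h_r1_{(1,\infty)})(x)\le\big[(r-q)^{-1}+q^{-1}\big]h_q(x),\qquad x\ge1.$$
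Thus $\int_{(1,\infty)}h_r\,d\nu_q<\infty$ by (2.8). The ratio $h_r/h_q$ is decreasing, so it tends to zero.

For $f\in C_c^+$ we have
$$0\le R_qf(x)-e^{-qt}R_qP_tf(x)=\int_0^te^{-qs}P_sf(x)ds\le e^{rt}h_r(x)\nu_rf.$$
Divide by $h_q(x)$ and use (2.8). □

**Theorem 2.6** *Let $(Q_t)$ be a Feller semigroup such that $\nu_qQ_t=e^{qt}\nu_q$ for all $t\ge0$ and all large $q$. Then $Q_t=P_t$ for all $t\ge0$.*

*Proof.* Fix $x,t>0$ and $f\in C_c^+$, supported by $[0,c]$ with $c>x$. Let $g=Q_tf-P_tf$. For large $q$ we have $\nu_q|g|\le2e^{qt}\nu_qf$ and $\nu_qg=0$, so $R_qg(x)=-W_qg(x)$. Furthermore,
$$W_q|g|(x)\le2e^{qt}\frac{R_qf(c)}{e_q(c,x)}\le\frac{2\|f\|e^{2qt}}{q\,\mathbf P_c(\tau_x\le t)}.$$
Compare the expansion in Lemma 2.4 with $R_{q+u}=\sum_n(-u)^nR_q^{n+1}$, which holds for $u<q$. This gives $|R_q^ng(x)|=|W_q^ng(x)|$. Lemma 2.4 with $u=3q$ then yields
$$|(qR_q)^ng(x)|\le q^n(3q)^{1-n}W_{4q}|g|(x)\le C3^{-n}e^{8qt}.$$
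Take $q=n/s$ with $s\ge8t$. As $n\to\infty$, the left side tends to $|P_sg(x)|$ by the Post–Widder formula, and the right side tends to zero.

Hence $P_sQ_t=P_{s+t}$ whenever $s\ge8t$; the value $x=0$ is covered by continuity. Dividing an arbitrary $t$ into small steps, we get the same identity for all $s,t>0$. Now let $s\downarrow0$. □

So far Condition 2.1 has only been used away from the boundary. We now use its uniformity as $y\downarrow0$. Fix $p>\theta$, put $g_\varepsilon=1_{[0,\varepsilon]}$, and define
$$N_q=\nu_p+(q-p)\nu_pW_q=\sum_{n\ge0}(q-p)^n\nu_pW_p^n,\qquad q\ge p.\tag{2.9}$$
If $N_q|f|<\infty$ for all $q>p$, the series defines an entire function $q\mapsto N_qf$, and
$$|N_qf|\le N_{p+|q-p|}|f|,\qquad q\in\mathbb C.\tag{2.10}$$

**Proposition 2.7**

(i) *If $f$ is bounded with compact support, then $q\mapsto N_qf$ is entire of exponential type.*

(ii) *For $q>p$ there is $K(q)\in(0,\infty)$ with $\nu_q=K(q)N_q$.*

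(iii) *As $\varepsilon\downarrow0$, we have $N_qg_\varepsilon/\nu_pg_\varepsilon\to1$ locally uniformly on $\mathbb C$.*

*Proof.* We first show that
$$\int_{[0,1]}h_q\,d\nu_r<\infty,\qquad q,r\ge p.\tag{2.11}$$
By (2.3), the functions $h_q$ and $h_r$ are comparable on $(0,1]$, so we may take $q=r$. If $0\in E$, then $h_r$ is bounded. Otherwise $\tau_y\uparrow\infty$ as $y\downarrow0$, and (2.3) gives
$$R_r^yh_r(1)=\frac{\mathbf E_1(\tau_ye^{-r\tau_y})}{e_r(1,y)}\le C\,\frac{e_\theta(1,y)}{e_r(1,y)}\le C.$$
Letting $y\downarrow0$ proves (2.11).

Let $f\ge0$ be bounded and supported by $[0,c]$. By (2.3) and (2.7), we have $W_qf\le Ce^qh_p1_{[0,c]}$ for $q\ge p$. Together with (2.10) and (2.11), this proves (i).

By Proposition 2.5, $\nu_pf=(q-p)\nu_pR_qf$. Hence
$$N_qf=(q-p)\nu_p(R_qf+W_qf)=(q-p)(\nu_ph_q)\,\nu_qf,$$
which proves (ii).

For $q,r\ge p$ we have, as $\varepsilon\downarrow0$,
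$$\frac{\nu_rW_qg_\varepsilon}{\nu_qg_\varepsilon}\le\int_{[0,\varepsilon)}h_q(x)\frac{\nu_q(x,\varepsilon]}{\nu_q[0,\varepsilon]}\,\nu_r(dx)\to0.\tag{2.12}$$
This follows from (2.11) by dominated convergence. Indeed, if $\nu_r$ has an atom at zero, then so does $\nu_q$, and the integrand tends to zero there too.

By (ii) and (2.12), $N_qg_\varepsilon=\nu_pg_\varepsilon+o(N_qg_\varepsilon)$. This gives the limit in (iii) for real $q>p$. The Taylor coefficients of the ratio at $p$ are non-negative, and its constant term is one. So the convergence is locally uniform on $\mathbb C$. □

**Proposition 2.8** *The function $K$ extends holomorphically and without zeros to $\operatorname{Re}q>p$. There is a Radon measure $\Pi'$ on $(0,\infty)$ such that, for real $\omega$,*
$$\frac{K(q+i\omega)K(q-i\omega)}{K(q)^2}=\exp\Big\{-2\int_0^\infty e^{-qt}(1-\cos\omega t)\Pi'(dt)\Big\}.$$

*Proof.* For $\varepsilon<1$ and real $q>p$ we have $R_qg_\varepsilon(1)=\nu_qg_\varepsilon=K(q)N_qg_\varepsilon$. By (2.6),
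$$-\frac d{dq}R_qg_\varepsilon(1)=R_q^2g_\varepsilon(1)=(\nu_qg_\varepsilon)R_qh_q(1)-\nu_qW_qg_\varepsilon.$$
Divide by $\nu_qg_\varepsilon$ and let $\varepsilon\downarrow0$. Proposition 2.7(iii) and (2.12) give
$$-\frac{K'(q)}{K(q)}=R_qh_q(1)=\int_{(1,\infty)}e_q(y,1)R_q(1,dy)+\int_{[0,1]}h_q(y)R_q(1,dy).$$

The first integral is a Laplace transform in $q$ of a positive measure. For the second, partition $[0,1]$ into dyadic intervals $I_j$ with right endpoints $x_j$. As the partition is refined, the integral is the increasing limit of
$$\sum_jh_q(x_j)R_q1_{I_j}(1)=\sum_jR_q1_{I_j}(x_j).$$
Each of these sums is completely monotone in $q$.

By Bernstein's theorem, $-K'(q)/K(q)=\int_{[0,\infty)}e^{-qt}\pi(dt)$ for $q>p$, where $\pi$ is a positive measure. Integration in $q$ gives the result, with $\Pi'(dt)=t^{-1}\pi(dt)$ on $(0,\infty)$. An atom of $\pi$ at zero only adds a linear term to $\log K$, and this cancels. □

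## 3 Entrance laws from infinity

In this section $(Q_t)$ is a Feller semigroup with $Q_1=P_1$. By joint continuity, for every $c$ there is $g\in C_c^+$ such that $P_rg\ge1$ and $Q_rg\ge1$ on $[0,c]$ for all $r\in[0,1]$. Therefore
$$1_{[0,c]}\le P_rg,\qquad P_r1_{[0,c]}\le P_1g,\qquad Q_r1_{[0,c]}\le P_1g,\qquad 0\le r\le1.\tag{3.1}$$
We first treat the case where the process forgets its phase.

**Proposition 3.1** *Suppose that $\Lambda\cap2\pi\mathbb Z=\{0\}$. Then $\nu_qQ_t$ is a multiple of $\nu_q$ for all $q,t>0$.*

*Proof.* By (3.1), $m=\nu_qQ_t$ is a Radon measure. Since $Q_t$ commutes with $P_1$, we have $mP_1=e^qm$. For $f\in C_c^+$ the function $v(r)=e^{-qr}mP_rf$ is thus bounded and 1-periodic. Its Fourier coefficients are
$$\hat v(j)=\lim_{\varepsilon\downarrow0}\varepsilon\,mR_{q+\varepsilon+2\pi ij}f.$$
The restriction of $m$ to a compact set does not contribute to this limit.

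Let $j\ne0$ and $\delta>0$. By (2.1), (2.4) and (2.5), outside some compact set we have $|R_{q+\varepsilon+2\pi ij}f|\le\delta R_{q+\varepsilon}f$ for all $0<\varepsilon\le1$. Hence $|\hat v(j)|\le\delta\hat v(0)$, and so $\hat v(j)=0$.

For $j=0$, the identity $R_{q+\varepsilon}f=h_{q+\varepsilon}\,\nu_{q+\varepsilon}f$ holds outside a compact set. It gives $\hat v(0)=c\,\nu_qf$, where $c=\lim_{\varepsilon\downarrow0}\varepsilon\,m(h_{q+\varepsilon}1_{(1,\infty)})$ does not depend on $f$.

Thus $mP_r=ce^{qr}\nu_q$ for almost every $r$. Choose such an $r<1$ and apply $P_{1-r}$ to get $m=c\nu_q$. □

For the rest of the section we assume $\Lambda=\mathbb R$. Using Proposition 2.3, take $p>\theta$ so large that $\int t^2e^{-pt}\Pi(dt)<\infty$. For $\operatorname{Re}q\ge p$ and $x\ge1$, put
$$k_q(t)=e^{-qt}-e^{-pt}+(q-p)te^{-pt},\qquad\hat\rho(q)=\exp\int k_q\,d\Pi,\qquad T(x)=\int te^{-pt}\Pi_x(dt).$$
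By (2.4),
$$\frac{\hat\rho(q)}{h_q(x)}=\frac{e^{(q-p)T(x)}}{h_p(x)}\exp\int k_q\,d(\Pi-\Pi_x).\tag{3.2}$$
The last factor tends to one as $x\to\infty$. Proposition 2.5 then shows that $T(x)\to\infty$, that is,
$$\int_0^1t\,\Pi(dt)=\infty.\tag{3.3}$$

By the Lévy–Khintchine formula, (3.2) equals $\int_{\mathbb R}e^{-qs}\rho_x(ds)$ for a positive measure $\rho_x$. Here $e^{-ps}\rho_x(ds)$ is $h_p(x)^{-1}$ times an infinitely divisible law. Comparing transforms, we have $\rho_c=\rho_x*\mathbf P_x(\tau_c\in\cdot)$ for $x>c\ge1$. Hence
$$\eta_s^c:=\int_{(-\infty,s]}\rho_c(dr)P_{s-r}(c,\cdot)=\int_{(-\infty,s]}\rho_x(dr)\,\mathbf P_x(\tau_c\le s-r,\ X_{s-r}\in\cdot).$$
Thus $\eta_s^c\le\eta_s^x$, with equality on $[0,c]$. Let $\eta_s$ be the increasing limit as $c\to\infty$. It is a Radon measure, possibly of infinite mass.

**Lemma 3.2** *For $s\in\mathbb R$ and $t\ge0$ we have $\eta_sP_t=\eta_{s+t}$. The map $s\mapsto\eta_sf$ is continuous for $f\in C_c^+$. With $F(q)=\hat\rho(q)K(q)$,*
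$$\int_{\mathbb R}e^{-qs}\eta_s\,ds=\hat\rho(q)\nu_q=F(q)N_q,\qquad q>p.\tag{3.4}$$

*Proof.* Let $f\in C_c^+$ be supported by $[0,y]$, where $1\le y<c$. Then $s\mapsto\eta_sf=\eta_s^cf$ is the convolution of $\rho_c$ with the bounded continuous function $1_{\{t\ge0\}}P_tf(c)$. This gives the continuity and (3.4). Moreover,
$$0\le\eta_{s+t}f-\eta_s^cP_tf\le\|f\|\,\rho_c(s,s+t]\,\mathbf P_c(\tau_y\le t)\le C\,\frac{h_{p+1}(c)}{h_p(c)}.$$
The right side tends to zero as $c\to\infty$ by Proposition 2.5. □

Let $\mathscr K$ be the cone of sequences $(m_n)_{n\in\mathbb Z}$ of Radon measures such that $m_nP_1=m_{n+1}$ and $\sum_ne^{-qn}m_n[0,c]<\infty$ for all $c$ and all $q>p$. This cone is defined by $P_1$ alone.

**Proposition 3.3** *The formula $m_n=\int\eta_{n+s}\lambda(ds)$ is a bijection between $\mathscr K$ and the positive measures $\lambda$ on $\mathbb R$ satisfying $\int e^{qs}\lambda(ds)<\infty$ for all $q>p$.*

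*Proof.* By (3.1),
$$\eta_s[0,c]\le\int_0^1\eta_{s+r}g\,dr.\tag{3.5}$$
With (3.4), this shows that every such mixture belongs to $\mathscr K$.

Conversely, let $(m_n)\in\mathscr K$, and put $m_{n+r}=m_nP_r$ for $0\le r<1$. For $f\in C_c^+$ and $q>p$ we have, as $n\to\infty$,
$$e^{qn}m_{-n}R_qf=\int_{-n}^\infty e^{-qt}m_tf\,dt\to\int_{\mathbb R}e^{-qt}m_tf\,dt.$$
The limit is finite by (3.1). Let $\lambda_n$ be the image of $1_{\{x>1\}}h_p(x)e^{pT(x)}m_{-n}(dx)$ under the map $x\mapsto n-T(x)$. We have $e^{qn}m_{-n}[0,c]\to0$ for every $c$. Also, by (3.2),
$$R_qf(x)=(1+o(1))\,\hat\rho(q)(\nu_qf)\,h_p(x)e^{-(q-p)T(x)},\qquad x\to\infty.$$
It follows that
$$\hat\rho(q)(\nu_qf)\int e^{qs}\lambda_n(ds)\to\int_{\mathbb R}e^{-qt}m_tf\,dt.$$

The transforms of $\lambda_n$ thus converge on the open interval $(p,\infty)$. By the continuity theorem, their limit is the transform of a measure $\lambda$, and
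$$\hat\rho(q)(\nu_qf)\int e^{qs}\lambda(ds)=\int_{\mathbb R}e^{-qt}m_tf\,dt.\tag{3.6}$$
By (3.4) and uniqueness of Laplace transforms, $m_t=\int\eta_{t+s}\lambda(ds)$ for almost every $t$. Applying the semigroup extends this to every $t$. Any representing measure satisfies (3.6), so $\lambda$ is unique. □

**Theorem 3.4** *For every $t\ge0$ there are a continuous 1-periodic function $w_t>0$ and an increasing homeomorphism $\chi_t$ of $\mathbb R$, with $\chi_t(s+1)=\chi_t(s)+1$, such that*
$$\eta_sQ_t=w_t(s)\,\eta_{\chi_t(s)},\qquad s\in\mathbb R.\tag{3.7}$$

*Proof.* It suffices to take $t\le1$. By (3.1), the linear map $(m_n)\mapsto(m_nQ_t)$ sends $\mathscr K$ into itself. Its composition with the map for $Q_{1-t}$, in either order, is the shift. So it is bijective and preserves extreme rays.

By Proposition 3.3, the extreme rays correspond to point masses $\lambda$. Hence there are unique $w_t(s)>0$ and $\chi_t(s)$ such that $\eta_{s+n}Q_t=w_t(s)\eta_{\chi_t(s)+n}$ for all $n$. Uniqueness gives the periodicity relations. It also gives $\chi_t\circ\chi_{1-t}(s)=\chi_{1-t}\circ\chi_t(s)=s+1$, so $\chi_t$ is a bijection.

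It remains to prove continuity. Take $f\in C_c^+$ with $\nu_qf>0$. By (3.6),
$$w_t(s)e^{q\chi_t(s)}\hat\rho(q)\nu_qf=\sum_ne^{-qn}\eta_{s+n}H,\qquad H=Q_t\int_0^1e^{-qr}P_rf\,dr.$$
By (3.1), $0\le H\le P_2g$ for some $g\in C_c^+$. The sum is lower semicontinuous in $s$, and so is the corresponding sum for $P_2g-H$. Their total is $\sum_ne^{-qn}\eta_{s+n+2}g$, which is finite and continuous by Lemma 3.2 and (3.5). So both sums are continuous. Using two values of $q$, we see that $w_t$ and $\chi_t$ are continuous. □

## 4 Uniqueness of the embedding

We now show that the action (3.7) is trivial. We begin with a lemma on groups of homeomorphisms.

**Lemma 4.1** *Let $H$ be a group of increasing homeomorphisms of $\mathbb R$ containing all translations. Suppose that the common periods of the functions $\chi(s)-s$, $\chi\in H$, form the group $k^{-1}\mathbb Z$. Then there are $\chi_n\in H$ with $\chi_n(s)\to0$ for $0\le s<1/k$.*

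*Proof.* Call $[x,y]$ *contractible* if $\inf_{\chi\in H}[\chi(y)-\chi(x)]=0$. This property depends only on $y-x$. It passes to subintervals and to images under $H$. Let $\ell$ be the supremum of the lengths of contractible intervals. Clearly $\ell\le1/k$.

Some $\chi\in H$ is not a translation. After subtracting a constant, we may assume that it has a fixed point. The components of the complement of its fixed set are then bounded. On each of them the iterates of $\chi$ converge to an endpoint. Hence $\ell>0$.

For any $\chi\in H$ and $0<u<\ell$ we have $\chi(s+u)-\chi(s)\le\ell$. By continuity, $\chi(s+\ell)\le\chi(s)+\ell$. The same inequality for $\chi^{-1}$ gives equality. So $\ell$ is a common period, and $\ell=1/k$. For $n>k$ we can now choose $\chi_n\in H$ with $\chi_n(0)=0$ and $\chi_n(1/k-1/n)<1/n$. □

In the next two statements we keep the assumptions $Q_1=P_1$ and $\Lambda=\mathbb R$. Identify a pair $(w,\chi)$ with the operator $u\mapsto w\cdot(u\circ\chi)$. Let $G$ be the set of finite products of translations and of the pairs $(w_t,\chi_t)$. Since $(w_1,\chi_1)$ is translation by one, $G$ is a group. Up to an integer translation, each $(w,\chi)\in G$ satisfies
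$$\eta_sA=w(s)\eta_{\chi(s)},\qquad s\in\mathbb R,\tag{4.1}$$
for some finite product $A$ of kernels $P_r$ and $Q_t$.

For $j\in\mathbb Z$ and $(w,\chi)\in G$, put
$$S_j(q)=\frac{F(q+2\pi ij)}{F(q)},\qquad M_j(q)=\int_0^1w(s)e^{(q+2\pi ij)\chi(s)-qs}ds.$$
The function $S_j$ is holomorphic for $\operatorname{Re}q>p$ and does not depend on $(w,\chi)$. The function $M_j$ is entire of exponential type.

Let $\Xi=\Pi+\Pi'$, a Radon measure on $(0,\infty)$. By Proposition 2.8 and the definition of $\hat\rho$,
$$\Psi_j(q):=S_j(q)S_{-j}(q)=\exp\Big\{-2\int_0^\infty e^{-qt}(1-\cos2\pi jt)\,\Xi(dt)\Big\}.\tag{4.2}$$
We also have
$$S_{-j}(\bar q)=\overline{S_j(q)},\qquad S_{l-j}(q+2\pi ij)=S_l(q)/S_j(q).\tag{4.3}$$

**Lemma 4.2** *For every $(w,\chi)\in G$ and $j\in\mathbb Z$, the product $M_jS_j$ extends to an entire function belonging to $\mathscr E$.*

*Proof.* Translation by an integer $n$ multiplies $M_j$ by $e^{nq}$, so we may assume (4.1). Let $f=g_\varepsilon$ and $u(s)=\eta_sf$, and put
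$$B_jf=\int_0^1e^{2\pi ijr}P_rAP_{1-r}f\,dr.$$
By (4.1) and periodicity,
$$\begin{aligned}\eta_sB_jf&=\int_0^1e^{2\pi ijr}w(s+r)\,u\big(\chi(s+r)+1-r\big)dr\\&=e^{-2\pi ijs}\int_0^1e^{2\pi ijr}w(r)\,u\big(s+1+\chi(r)-r\big)dr.\end{aligned}$$
Take Laplace transforms and use (3.4), which extends analytically to $\operatorname{Re}q>p$. This gives
$$N_q(B_jf)=e^qM_j(q)S_j(q)\,N_{q+2\pi ij}f.\tag{4.4}$$

For $j=0$ and real $q>p$, this identity shows that $N_q(B_0f)$ is finite and grows at most exponentially. Since $|B_jf|\le B_0f$, (2.10) shows that the left side of (4.4) is entire of exponential type for every $j$. Thus $M_jS_j\in\mathscr E$.

At any given $q\in\mathbb C$, the last factor in (4.4) is nonzero for small $\varepsilon$, by Proposition 2.7(iii). Hence $M_jS_j$ has no poles. □

We shall use two classical facts. First, by Hadamard's factorization theorem, a nonzero $\Psi\in\mathscr E$ satisfies
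$$(\log\Psi)''(q)=-\sum_z\frac{o(z)}{(q-z)^2},\qquad\sum_z\frac{|o(z)|}{1+|z|^2}<\infty,\tag{4.5}$$
where $o(z)$ is the order of $\Psi$ at $z$, counted negatively at poles. Second, by Landau's theorem, the Laplace transform of a positive measure has no holomorphic extension to a neighborhood of its abscissa of convergence, if that abscissa is finite; see Widder (1941, Chapter II, Section 5).

**Proposition 4.3** *For every $(w,\chi)\in G$, the functions $w(s)$ and $\chi(s)-s$ are constant.*

*Proof.* Suppose not. The common periods of all these functions form a proper closed subgroup of $\mathbb R$ containing one. So this subgroup is $k^{-1}\mathbb Z$ for an integer $k\ge1$. Put $\omega=2\pi k$.

*Step 1: $S_j\in\mathscr E$ for all $j\in k\mathbb Z$.* Let $J$ be the set of $j$ such that $M_j\not\equiv0$ for some element of $G$. The value and the derivative of $M_j$ at $q=-2\pi ij$ are
$$\int_0^1e^{2\pi ijs}w(s)ds\qquad\text{and}\qquad\int_0^1e^{2\pi ijs}w(s)(\chi(s)-s)ds.$$
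Hence, if $J\subset d\mathbb Z$ for some $d\ge1$, then $1/d$ is a common period, and $d$ divides $k$. The group generated by $J$ therefore contains $k\mathbb Z$. By Lemma 4.2, $S_j\in\mathscr E$ for $j\in J$. The claim follows from (4.3).

Lemma 4.2 now has the following consequence for $j\in k\mathbb Z$:
$$\text{at any pole of }S_j,\text{ the function }M_j\text{ vanishes for every element of }G.\tag{4.6}$$

*Step 2: the weights.* Let $q^*$ be the abscissa of convergence of the integral in (4.2) for $j=k$. If $q^*=-\infty$, then $\Psi_k$ has neither zeros nor poles. Then (4.5) gives $t^2(1-\cos\omega t)\Xi(dt)=0$, which contradicts (3.3). So $q^*$ is finite.

Since $0<\Psi_k\le1$ on $(q^*,\infty)$, the point $q^*$ is not a pole of $\Psi_k$. If $\Psi_k(q^*)\ne0$, then $\log\Psi_k$ would extend holomorphically past $q^*$. By Landau's theorem, therefore, $\Psi_k(q^*)=0$. Consequently
$$I=\Big\{j\in k\mathbb Z:\int_0^\infty e^{-q^*t}(1-\cos2\pi jt)\,\Xi(dt)<\infty\Big\}$$
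is a proper subgroup of $k\mathbb Z$.

For $j\in k\mathbb Z$, formula (4.2) holds for all real $q>q^*$, because $1-\cos nu\le n^2(1-\cos u)$. There $\Psi_j=|S_j|^2$ by (4.3). Thus $S_j(q^*)$ is finite and nonzero for $j\in I$, and it is zero for $j\in k\mathbb Z\setminus I$.

Let $l\in I$ and $j\in k\mathbb Z\setminus I$. By (4.3), $S_{l-j}$ has a pole at $q^*+2\pi ij$. So $M_{l-j}(q^*+2\pi ij)=0$ by (4.6). This number is the $j$th Fourier coefficient of the $1/k$-periodic function
$$b_l(s)=w(s)\exp\big\{q^*(\chi(s)-s)+2\pi il\chi(s)\big\}.$$
Hence the Fourier coefficients of $b_l$ vanish outside $I$.

Suppose that $I=d\mathbb Z$ with $d>k$. Then $b_0$ and $b_d/b_0=e^{2\pi id\chi}$ have period $1/d$. The continuous function $\chi(s+1/d)-\chi(s)$ takes values in $d^{-1}\mathbb Z$, so it is constant. The constant is $1/d$, since $\chi(s+1)=\chi(s)+1$. It follows that $\chi(s)-s$ and $w$ have period $1/d$ for every element of $G$. This contradicts the definition of $k$.

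Therefore $I=\{0\}$, and $b_0$ is constant. For every element of $G$ we thus have
$$w(s)=\text{const}\cdot e^{-q^*(\chi(s)-s)}.\tag{4.7}$$

*Step 3: the zeros and poles of $S_k$.* By (4.7), the homeomorphisms occurring in $G$ satisfy the hypothesis of Lemma 4.1. Let $\chi_n$ be given by that lemma, and let $z$ be a pole of $S_k$. By (4.6), (4.7) and periodicity,
$$0=\int_0^{1/k}e^{(z-q^*)(\chi_n(s)-s)+i\omega\chi_n(s)}ds\ \longrightarrow\ \int_0^{1/k}e^{-(z-q^*)s}ds.$$
Hence $z\in q^*+i\omega\mathbb Z$. By (4.3), the poles of $S_{-k}$ lie in the same set, and $1/S_k(q)=S_{-k}(q+i\omega)$. So all zeros and poles of $S_k$, $S_{-k}$ and $\Psi_k$ lie in $q^*+i\omega\mathbb Z$.

*Step 4: the contradiction.* Let $o_n$ be the order of $\Psi_k$ at $q^*+in\omega$, and let $\mu(dt)=te^{-q^*t}\Xi(dt)$. By (4.2) and (4.5),
$$2\int_0^\infty e^{-zt}\,t(1-\cos\omega t)\mu(dt)=\sum_{n\in\mathbb Z}\frac{o_n}{(z-in\omega)^2},\qquad\operatorname{Re}z>0.$$
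Since $\sum_n|o_n|/(1+n^2)<\infty$, the series $\sum_no_n1_{\{t>0\}}te^{in\omega t}$ converges as a tempered distribution. The right side above is its Laplace transform. Hence
$$2(1-\cos\omega t)\mu=\sum_no_ne^{in\omega t}$$
as distributions on $(0,\infty)$.

The left side is therefore periodic with period $1/k$. It follows that $\mu(0,1/k)=\mu(1/k,2/k)$. The second quantity is finite because $\Xi$ is a Radon measure on $(0,\infty)$. The first is infinite by (3.3). This is a contradiction. □

**Theorem 4.4** *Let $(P_t)$ be a Feller semigroup on $\mathbb R_+$ whose process has no negative jumps and satisfies Condition 2.1. Let $\Delta>0$ be non-resonant. If $(Q_t)$ is any Feller semigroup on $\mathbb R_+$ with $Q_\Delta=P_\Delta$, then $Q_t=P_t$ for all $t\ge0$.*

*In particular, the conclusion holds for Lebesgue almost every $\Delta$, and for every $\Delta$ if $\Lambda=\mathbb R$ or $\Lambda=\{0\}$.*

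*Proof.* A linear change of time preserves the hypotheses, so let $\Delta=1$. Then either $\Lambda\cap2\pi\mathbb Z=\{0\}$ or $\Lambda=\mathbb R$. In both cases $\nu_qQ_t=c_q(t)\nu_q$ for $q>p$ and some constants $c_q(t)>0$. In the first case this is Proposition 3.1. In the second it follows from (3.4), (3.7) and Proposition 4.3.

The function $c_q$ is measurable and multiplicative, and $c_q(1)=e^q$. So $c_q(t)=e^{qt}$, and Theorem 2.6 applies. The last assertion follows from Proposition 2.3. □

**Remark 4.5** The flows (1.6) are Feller processes without jumps, and for them the set (1.5) is $\mathbb R$. So Condition 2.1 cannot be omitted. A process satisfying the condition with $\Lambda=\{0\}$ is a spectrally positive Lévy process of unbounded variation reflected at its infimum. For this process $\Pi_x$ is proportional to $x-1$.

## 5 Examples and consistency of the estimator

We first consider the CBI-processes studied by Li and Ma (2015). They have a constant immigration rate $a\ge0$ and branching mechanism
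$$\phi(z)=bz+\frac12\sigma^2z^2+\int_0^\infty(e^{-zu}-1+zu)m(du),\qquad\int_0^\infty(u\wedge u^2)m(du)<\infty.$$

**Theorem 5.1** *Suppose that $b>0$ and $\int_1^\infty\phi(z)^{-1}dz<\infty$. Then the CBI-process satisfies Condition 2.1, and $\Lambda=\mathbb R$. Consequently, for every $\Delta>0$, it is determined by $P_\Delta$ among all Feller processes on $\mathbb R_+$.*

*Proof.* By Corollary 6 of Duhalde et al. (2014), we have $e_q(x,y)=H_q(x)/H_q(y)$ for $x>y>0$ and $q>0$, where
$$H_q(x)=\int_0^\infty\exp\Big\{-xz+\int_1^z\frac{au+q}{\phi(u)}du\Big\}\frac{dz}{\phi(z)}.$$
Define $\bar v_t$ by $\int_{\bar v_t}^\infty\phi(z)^{-1}dz=t$, and substitute $z=\bar v_t$. After dropping a factor that depends only on $q$, we may write
$$H_q(x)=\int_0^\infty e^{-qt}\xi_t(x)dt,\qquad\xi_t(x)=\exp\Big\{-x\bar v_t+\int_0^{\bar v_t}\frac{au}{\phi(u)}du\Big\}.$$
So $t\mapsto\xi_t(x)$ is the convolution of $t\mapsto\xi_t(y)$ with $\mathbf P_x(\tau_y\in\cdot)$. Therefore
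$$0<\int_0^t\xi_s(x)ds\le\mathbf P_x(\tau_y\le t)\,e^tH_1(y)=e^tH_1(x)\frac{\mathbf P_x(\tau_y\le t)}{e_1(x,y)}.$$
This is Condition 2.1 with $\theta=1$.

The derivative of $\log\bar v_t$ is at most $-b$, and it tends to $-b$ as $t\to\infty$. Define $t_x$ by $x\bar v_{t_x}=1$. Then $x\bar v_{t_x+s}\to e^{-bs}$ as $x\to\infty$, and $x\bar v_{t_x+s}\ge e^{-bs}$ for $-t_x<s<0$. Also $\xi_t(x)\le e^{-x\bar v_t/2}$ for $x\ge2a/b$. By dominated convergence, for $\operatorname{Re}q>0$,
$$e^{qt_x}H_q(x)\to\int_{\mathbb R}\exp\{-qs-e^{-bs}\}ds=b^{-1}\Gamma(q/b)\ne0.$$
Hence the limit in (1.5) is positive for every $\omega$. □

The next criterion excludes resonance without any affine structure.

**Lemma 5.2** *Assume Condition 2.1. Suppose that, above some level $c\ge1$, the process is an Itô semimartingale with generator*
$$Lf(x)=\beta(x)f'(x)+\frac12\sigma(x)^2f''(x)+\int_0^\infty[f(x+z)-f(x)-zf'(x)]n(x,dz).$$
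*Suppose that $\beta$ is Lipschitz and that, for some $\delta\in(0,1]$ and all $x\ge c$,*
$$\beta(x)\le-\delta x,\qquad\frac{\sigma(x)^2}{x^2}+\int_0^\infty\Big(\frac zx\wedge\frac{z^2}{x^2}\Big)n(x,dz)\le Cx^{-\delta}.$$
*Then $\Lambda=\mathbb R$.*

*Proof.* The function $V(x)=-x^{-\delta}$ is bounded and concave on $[c,\infty)$, and $LV(x)\le-\delta^2x^{-\delta}$ there. By Dynkin's formula,
$$\sup_{x\ge c}\mathbf E_x\int_0^{\tau_c}X_t^{-\delta}dt<\infty.\tag{5.1}$$

Define $U\ge0$ on $[c,\infty)$ by $U(c)=0$ and $U'(x)=-1/\int_x^{x+1}\beta(y)dy$. Then $0<U'(x)\le C/x$ and $|U''(x)|\le C/x^2$. The hypotheses give
$$|LU(x)+1|+\sigma(x)^2U'(x)^2+\int_0^\infty[U(x+z)-U(x)]^2n(x,dz)\le Cx^{-\delta}.$$
By Itô's formula and (5.1), the process $U(X_{t\wedge\tau_c})+t\wedge\tau_c-U(x)$ is the sum of a martingale bounded in $L^2$ and a process of integrable total variation. Both bounds are uniform in $x$.

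Hence $\tau_c<\infty$ almost surely, and $\sup_x\mathbf E_x|\tau_c-U(x)|<\infty$. For small $|\omega|$ we get $\inf_x|\mathbf E_xe^{i\omega\tau_c}|\ge1/2$. So the group $\Lambda$ contains an interval. □

We turn to (1.2), with the noise normalized by $\mathbf E(e^{-\lambda Z_t})=e^{t\lambda^\alpha}$. For $M>2$, let $\Theta_M$ be the set of $\vartheta=(\alpha,\beta,\kappa)$ such that:

- $1+1/M\le\alpha\le2-1/M$;
- $\beta$ is $M$-Lipschitz on $\mathbb R_+$, with $\beta(0)\ge1/M$ and $\beta(x)\le M-x/M$;
- $\kappa$ is $M$-Lipschitz and non-decreasing, with $\kappa(0)=0$ and $\kappa(x)\ge x/M$.

This set is compact under locally uniform convergence. Each model (1.1) with $a,b,\sigma>0$ and $1<\alpha<2$ belongs to $\Theta_M$ for large $M$.

The coefficient $\kappa^{1/\alpha}$ is non-decreasing and locally $1/2$-Hölder. So (1.2) has a pathwise unique non-negative strong solution; see Fu and Li (2010, Section 6). Its generator satisfies
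$$Le^{-\lambda x}=[\kappa(x)\lambda^\alpha-\beta(x)\lambda]e^{-\lambda x},\qquad L(1+x)^{-1}\le C_0(1+x)^{-1},\tag{5.2}$$
where $C_0\ge1$ depends only on $M$.

By linear growth, the solutions with $\vartheta\in\Theta_M$ and bounded initial values form a tight family. Every weak limit solves the limiting equation. By uniqueness, $P_t^\vartheta(x,\cdot)$ is weakly continuous in $(\vartheta,x)$. Together with the second bound in (5.2), this shows that $(P_t^\vartheta)$ is a Feller semigroup and that $\vartheta\mapsto P_\Delta^\vartheta f_j$ is continuous in the supremum norm.

**Theorem 5.3** *For $\vartheta\in\Theta_M$, the solution of (1.2) satisfies Condition 2.1, and $\Lambda=\mathbb R$. For every $\Delta>0$ it is determined by $P^\vartheta_\Delta$ among all Feller processes on $\mathbb R_+$. In particular, $\vartheta\mapsto P_\Delta^\vartheta$ is injective.*

*Proof.* Let $\zeta_c=\inf\{t:X_t>c\}$, and let $0<y<x<c$. Suppose that $\kappa\lambda^\alpha-\beta\lambda\ge q$ on $[y,c]$. Then $e^{-qt-\lambda X_t}$, stopped at $\tau_y\wedge\zeta_c$, is a bounded submartingale. Hence
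$$e_q(x,y)\ge e^{-\lambda(x-y)}\big(1-e^{-\lambda(c-x)}\big).\tag{5.3}$$
For large $q$ we can take $\lambda=Cq^{1/\alpha}$. Thus $\log e_q(x,y)=o(q)$, which implies
$$\mathbf P_x(\tau_y\le t)>0,\qquad t>0.\tag{5.4}$$

We next estimate the passage from $2y$ to $y$ for small $y$. Let $\gamma=(2-\alpha)/(\alpha-1)>0$. Apply (5.3) on $[y,4y]$ with $\lambda=Cy^{-1-\gamma}$ and $C$ large. This gives
$$e_1(2y,y)\ge\tfrac12\exp\{-Cy^{-\gamma}\}.\tag{5.5}$$
Now take $\lambda=\varepsilon y^{-1-\gamma}$ with $\varepsilon$ small. Then $\kappa\lambda^\alpha-\beta\lambda\le-\lambda/(4M)$ on $[0,8y]$. So $\exp\{\lambda t/(4M)-\lambda X_t\}$ is a supermartingale up to $\zeta_{8y}$. It follows that
$$\mathbf P_{2y}(\zeta_{4y}>\sqrt y)\le\exp\{-y^{-\gamma-1/2}/C\},\qquad\mathbf P_{4y}(\tau_{2y}<\zeta_{8y})\le\exp\{-2\varepsilon y^{-\gamma}\}.\tag{5.6}$$

Put $d(y)=e_{1/2}(4y,2y)$. By (5.6) and the strong Markov property,
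$$d(y)\le\exp\{-2\varepsilon y^{-\gamma}\}+e_{1/2}(8y,4y)\,d(y).$$
By (5.2), $e_{C_0}(8y,4y)\le(1+4y)/(1+8y)$. Jensen's inequality then gives $e_{1/2}(8y,4y)\le1-y/C$. Hence $d(y)=O(y)$.

Let $r(y)=\mathbf E_{2y}(\tau_ye^{-\tau_y})/e_1(2y,y)$. On $\{\zeta_{4y}<\tau_y\}$, split the path at its first return time $S$ to $2y$ after $\zeta_{4y}$. Both $Se^{-S}$ and $e^{-S}$ are at most $e^{-S/2}$, whose expectation is at most $d(y)$. On the complementary event, distinguish between $\tau_y\le\sqrt y$ and $\tau_y>\sqrt y$. We obtain
$$r(y)\le d(y)+d(y)r(y)+\sqrt y+\frac{\mathbf P_{2y}(\zeta_{4y}>\sqrt y)}{e_1(2y,y)}.$$
By (5.5) and (5.6), $r(y)=O(\sqrt y)$.

Fix $x,t>0$, and let $0<y<z<x$. Under $\tilde{\mathbf P}=e^{-\tau_y}\mathbf P_x/e_1(x,y)$, the passage times across disjoint intervals in $[y,x]$ are independent, and their laws do not depend on $y$. Summing the bound on $r$ over dyadic levels gives $\tilde{\mathbf E}(\tau_y-\tau_z)\le C\sqrt z$ for small $z$. Fix $z$ so that this is at most $t/4$. Then
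$$\frac{\mathbf P_x(\tau_y\le t)}{e_1(x,y)}\ge\tilde{\mathbf P}(\tau_y\le t)\ge\frac12\tilde{\mathbf P}(\tau_z\le t/2).$$
The right side is positive by (5.4) and does not depend on $y<z$. For $z\le y<x$, the left side is at least $\mathbf P_x(\tau_z\le t)$. This proves Condition 2.1.

Lemma 5.2 applies, since its jump integral is a constant multiple of $\kappa(x)x^{-\alpha}=O(x^{1-\alpha})$. Theorem 4.4 now gives the uniqueness. By (5.2), the semigroup determines $\kappa(x)\lambda^\alpha-\beta(x)\lambda$ for all $x$ and $\lambda$, and hence determines $\vartheta$. □

**Theorem 5.4** *Fix $\Delta>0$. Let $\{X_t\}$ solve (1.2) with parameter $\vartheta_0\in\Theta_M$ and a deterministic initial value. Let $\hat\vartheta_n=(\hat\alpha_n,\hat\beta_n,\hat\kappa_n)$ be a measurable minimizer of (1.7) over $\Theta_M$. Then, almost surely, $\hat\alpha_n\to\alpha_0$, and $\hat\beta_n\to\beta_0$ and $\hat\kappa_n\to\kappa_0$ uniformly on compact sets.*

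*Proof.* Write $P=P_\Delta^{\vartheta_0}$, $Y_k=X_{k\Delta}$ and $\mu_n=n^{-1}\sum_{k<n}\delta_{Y_k}$. The drift bound gives $\mathbf E_x(Y_1)\le e^{-\Delta/M}x+M^2$. So $V(x)=\sqrt x$ satisfies $PV\le e^{-\Delta/(2M)}V+M$, and the martingale differences $V(Y_k)-PV(Y_{k-1})$ are bounded in $L^2$. By the strong law for martingales, $\sup_n\mu_nV<\infty$ almost surely. Thus $\{\mu_n\}$ is tight. The same law, applied to the $f_j$, shows that every limit point $\mu$ satisfies $\mu P=\mu$.

Such a $\mu$ has full support. To see this, let $O$ be a neighborhood of $y>0$. Choose $\varepsilon<\Delta$ so that $P_s^{\vartheta_0}(y,O)\ge1/2$ for $s\le\varepsilon$. From any state, the process can jump above $y$ within time $\varepsilon/2$, because $\beta_0(0)>0$ and $\kappa_0>0$ on $(0,\infty)$. By (5.4), it can then descend to $y$ within a further time $\varepsilon/2$. So it visits $y$ during $[\Delta-\varepsilon,\Delta]$ with positive probability. Hence $P(x,O)>0$ for all $x$, and $\mu(O)>0$.

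Let $D_j^\vartheta=Pf_j-P_\Delta^\vartheta f_j$. Then
$$\Gamma_n(\vartheta)-\Gamma_n(\vartheta_0)=\sum_j2^{-j}\Big\{\mu_n[(D_j^\vartheta)^2]+\frac2n\sum_{k=1}^nD_j^\vartheta(Y_{k-1})\big[f_j(Y_k)-Pf_j(Y_{k-1})\big]\Big\}.$$
For fixed $j$ and $\vartheta$, the last average tends to zero almost surely. The convergence is uniform in $\vartheta$, since $\{D_j^\vartheta:\vartheta\in\Theta_M\}$ is compact in the supremum norm. All the terms in braces are uniformly bounded.

Outside a null set, take any subsequence along which $\hat\vartheta_n\to\vartheta$ and $\mu_n\to\mu$. Since $\Gamma_n(\hat\vartheta_n)\le\Gamma_n(\vartheta_0)$, we get $\mu[(D_j^\vartheta)^2]=0$ for all $j$. By continuity and full support, $D_j^\vartheta=0$. The functions $f_j$ separate probability measures on $\mathbb R_+$, so $P_\Delta^\vartheta=P_\Delta^{\vartheta_0}$. Theorem 5.3 gives $\vartheta=\vartheta_0$. The result follows by compactness. □
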